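\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The exponent $4/3$ for high extremal eigenvalues]{The Exponent $4/3$ for High Extremal Eigenvalues of Weighted Steklov Problems in $\R^3$ and of Planar Membranes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 35P20, 49R05, 35J10}
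\keywords{Steklov eigenvalue problem, composite membrane, spectral optimization, integrated density of states, microstructure}

\begin{abstract}
We consider the least and the greatest value of the $k$th Steklov eigenvalue of a smooth bounded domain over boundary densities with prescribed positive bounds and prescribed mean. Their ratios to the $k$th eigenvalue of the constant density converge as $k\to\infty$, and the limits depend on the domain only through its dimension. For domains in $\R^3$ and densities of mean one with values in $[1-\eps,1+\eps]$, $\eps\le1/4$, we prove that each limit differs from one by at least $c\eps^{4/3}$ and by at most $C\eps^{4/3}|\log\eps|^C$. The same holds for planar composite membranes. For strings, Krein's solution gives a difference linear in $\eps$. Our upper bound is uniform over all microstructures, and the lower bound is attained by superposed Bragg gratings. It follows that in both problems the maximizers oscillate: their total variation is at least of order $\sqrt k$.
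\end{abstract}
\maketitle

\section{Introduction}

Arranging two materials so as to raise or lower an eigenvalue is a classical design problem. It has been studied for strings \cite{Krein} and membranes \cite{CGIKO,CM}; see \cite[Chapter 9]{Henrot} for an account. In the Steklov problem, which is surveyed in \cite{CGGS}, the materials are placed on the boundary.

This paper asks how far a high eigenvalue can be moved in this way. Let $\Omega\subset\R^N$ be a bounded domain with $C^\infty$ boundary. The weighted Steklov problem is
\[
\Delta u=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u=\lambda\rho u\ \text{ on }\partial\Omega,
\]
and the composite membrane problem is $-\Delta u=\lambda\rho u$ in $\Omega$, with $u=0$ on $\partial\Omega$. We write both as $\cL u=\lambda\rho u$, where $\cL$ has order $s$ on a manifold $\Sigma$ of dimension $d$:
\[
\begin{array}{lllll}
\text{Steklov:}&\Sigma=\partial\Omega,&d=N-1,&s=1,&\cL\text{ the Dirichlet-to-Neumann map};\\
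\text{membrane:}&\Sigma=\Omega,&d=N,&s=2,&\cL\text{ the Dirichlet Laplacian}.
\end{array}
\]
Let $\lambda_k(\rho)$ be the $k$th positive eigenvalue. We normalize the mean density to one, fix $0<\alpha<1<\beta$, and study
\begin{align}
\lambda_k^-&=\min_{\rho\in\cM}\lambda_k(\rho),\label{eq:minp}\\
\lambda_k^+&=\max_{\rho\in\cM}\lambda_k(\rho),\label{eq:maxp}
\end{align}
where
\[
\cM=\Bigl\{\rho\in L^\infty(\Sigma):\ \alpha\le\rho\le\beta,\ \int_\Sigma\rho=|\Sigma|\Bigr\}.
\]

For the string, Krein \cite{Krein} solved both problems for every $k$. The optimizers consist of $k$ identical cells and $\lambda_k^\pm=k^2\lambda_1^\pm$. The relative gain is therefore independent of $k$, and it is of first order in the contrast. Kao and Mohammadi \cite{KM}, whose paper is our starting point, studied \eqref{eq:minp}--\eqref{eq:maxp} for the Steklov problem in all dimensions. They proved that optimizers exist for every $k$ and that some minimizer is bang--bang. Their computations on the disk show optimizers that oscillate more and more as $k$ grows. Related problems with $\alpha=0$ are treated, for fixed $k$, in \cite{KOTV,Sun}.

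Weyl's law does not determine the asymptotics of $\lambda_k^\pm$, because the density may change with $k$ and vary on the scale of the wavelength. For the same reason we cannot use the expansions of the density of states in \cite{PS}, which concern a fixed smooth potential. The inequality of \cite{FLLS} is uniform in the potential, but it controls sums of eigenvalues rather than their number. In optics, superpositions of gratings with random phases have been proposed as a way to suppress the density of states at low contrast \cite{Maiwald}. Our construction starts from that idea.

The contributions of this paper are as follows. 1) In every dimension, the limits
\[
\Lambda_\pm=\lim_{k\to\infty}\lambda_k^\pm/\lambda_k(1)
\]
exist and are given by a periodic problem that does not involve $\Omega$. (For shape optimization, a limit of this kind was obtained in \cite{CE}.) 2) Let $d=2$, which is the case of the Steklov problem in $\R^3$ and of planar membranes. For $\alpha=1-\eps$ and $\beta=1+\eps$ with $\eps\le1/4$, we prove
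\begin{equation}\label{eq:law}
c\,\eps^{4/3}\ \le\ \pm(\Lambda_\pm-1)\ \le\ C\eps^{4/3}|\log\eps|^C .
\end{equation}
By comparison, monotonicity gives the upper bound $O(\eps)$, and a density independent of $k$ gains at most $O(\eps^2)$. To our knowledge, neither inequality in \eqref{eq:law} was known. 3) For $d=2$ and any $\alpha,\beta$, maximizers have total variation at least of order $\sqrt k$. So do minimizers, provided in the Steklov case that the contrast is small at a fixed proportion of the two materials.

The exponent has a simple heuristic explanation. A grating of amplitude $a$ shifts by about $a$ the waves whose directions lie in an angle $\sqrt a$. One needs $a^{-1/2}$ gratings to reach all directions. With random phases their sum has size $a^{3/4}$, so $a=\eps^{4/3}$. Our main task is to show that no other microstructure does substantially better.

Section~\ref{sec:limit} reduces the problems to periodic media. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for such media. Section~\ref{sec:opt} applies them to \eqref{eq:minp}--\eqref{eq:maxp}, and Section~\ref{sec:conc} describes what remains open.

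\section{Properties of the counting function and the limit $k\to\infty$}\label{sec:limit}

``Periodic'' means periodic with respect to $l\mathbb Z^d$ for some $l>0$. For a periodic function $W$, let $\langle W\rangle$ be its mean and put $|W|_2^2=\langle|W|^2\rangle=\sum_q|\hat W(q)|^2$. Write $D=-i\nabla$ and $e_\xi(x)=e^{i\xi\cdot x}$.

A periodic operator $B$ on $L^2(\R^d)$ has Bloch fibers $B_\xi$, which act on the spaces with orthonormal bases $\{e_{\xi+q}:q\in(2\pi/l)\mathbb Z^d\}$. We set
\[
\tau(B)=\int_{[0,2\pi/l)^d}\tr B_\xi\,d\xi=\int_{\R^d}\langle Be_\xi,e_\xi\rangle\,d\xi,\qquad
\|B\|_r^r=\tau(|B|^r),\qquad n(B)=\tau(\one_{B<0}).
\]
The operator norm is $\|B\|$. If $B$ has a kernel, then $\|B\|_2^2$ is $(2\pi)^d$ times the mean over $x$ of $\int|B(x,y)|^2dy$.

Let $b_d$ be the volume of the unit ball. The normalized integrated density of states of a periodic density is $\cN(\rho)=n(|D|^s-\rho)/b_d$. It is increasing in $\rho$, and
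\begin{equation}\label{eq:scale}
\cN(1)=1,\qquad \cN\bigl(t^s\rho(t\,\cdot)\bigr)=t^d\cN(\rho).
\end{equation}
Let $\cN^*$ and $\cN_*$ be the supremum and infimum of $\cN(\rho)$ over periodic $\rho$ of any period with $\alpha\le\rho\le\beta$ and $\langle\rho\rangle=1$.

Let $\nu_\Sigma(\rho,t)$ be the number of eigenvalues below $t^s$, divided by $(2\pi)^{-d}b_d|\Sigma|$. Weyl's law gives $\nu_\Sigma(1,t)\sim t^d$. For a cube $Q\subset\R^d$, define $\nu_Q$ in the same way from the form of $|D|^s$ on $C_c^\infty(Q)$.

A \emph{$\sigma$-packing} of $\Sigma$ is a family of smooth $(1+\sigma)$-bi-Lipschitz embeddings $f_1,\dots,f_m$ of one closed cube $\overline Q$, whose images are disjoint and cover at least the fraction $1-\sigma$ of $\Sigma$. Fine grids in almost isometric charts give such packings for every $\sigma>0$. The following localization lemma is proved in Appendix~A.

\begin{lem}\label{lem:cut}
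Fix a $\sigma$-packing with $\sigma$ small. For all large $t$, uniformly in $\alpha\le\rho\le\beta$,
\[
\frac1m\sum_j\nu_Q\bigl(\rho\circ f_j,(1-C\sigma)t\bigr)-C\sigma t^d\le\nu_\Sigma(\rho,t)\le
\frac1m\sum_j\nu_Q\bigl(\rho\circ f_j,(1+C\sigma)t\bigr)+C\sigma t^d,
\]
where $C=C(d,\alpha,\beta)$. The same holds for a packing of a torus $\R^d/l\mathbb Z^d$, with $\cN(t^s\rho)$ in place of $\nu_\Sigma(\rho,t)$.
\end{lem}

\begin{thm}\label{thm:limit}
For every smooth bounded $\Omega$ and every $d\ge1$, the limits $\Lambda_\pm$ exist, and
\[
\Lambda_-=(\cN^*)^{-s/d},\qquad \Lambda_+=(\cN_*)^{-s/d}.
\]
\end{thm}

\begin{proof}
Fix a $\sigma$-packing of $\Sigma$, and let $l_0$ be $1+\sigma/d$ times the side of $Q$. A mean equal to $1+O(\sigma)$ can be corrected to $1$ by a convex combination with $\alpha$ or $\beta$. This multiplies the density pointwise by $1+O(\sigma)$, so it only changes the constants below.

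\emph{Step 1: From $\Sigma$ to a periodic medium.} Let $\rho\in\cM$. Pack the torus of side $ml_0$ with $m^d$ translates of $Q$. Define $\tilde\rho$ by placing each $\rho\circ f_j$ on $m^{d-1}$ of them and the value $1$ elsewhere. Then $\langle\tilde\rho\rangle=1+O(\sigma)$. Two applications of Lemma~\ref{lem:cut} give, with $t_\pm=(1\pm C\sigma)t$,
\begin{equation}\label{eq:paste}
\cN(t_-^s\tilde\rho)-C\sigma t^d\le\nu_\Sigma(\rho,t)\le\cN(t_+^s\tilde\rho)+C\sigma t^d .
\end{equation}
By \eqref{eq:scale}, $\cN_*-C\sigma\le t^{-d}\nu_\Sigma(\rho,t)\le\cN^*+C\sigma$ for large $t$, uniformly on $\cM$.

\emph{Step 2: From a periodic medium to $\Sigma$.} Let $w$ be an admissible density of period $l$, and let $r\in(l/l_0)\mathbb N$. Then $w(r\,\cdot)$ lives on the torus of side $l_0$, which is packed by $Q$ alone. Put $w(rf_j^{-1}(\cdot))$ on each $f_j(Q)$ and $1$ elsewhere, and correct the mean. This gives $\rho_r\in\cM$ such that, for large $r$,
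\[
\nu_\Sigma\bigl(\rho_r,(1-C\sigma)r\bigr)-C\sigma r^d\le r^d\cN(w)\le\nu_\Sigma\bigl(\rho_r,(1+C\sigma)r\bigr)+C\sigma r^d .
\]
Ratios of consecutive values of $r$ tend to $1$, and $\sigma$ and $w$ are arbitrary. Hence $t^{-d}\sup_\cM\nu_\Sigma\to\cN^*$ and $t^{-d}\inf_\cM\nu_\Sigma\to\cN_*$. This supremum and infimum are the normalized counting functions of $(\lambda_k^-)$ and $(\lambda_k^+)$, and the theorem follows.
\end{proof}

It is convenient to work with finite-dimensional fibers. Let $h(\xi)=(|\xi|^s-1)/s$ and $\Pi=\one_{|D|\le2}$. For a real periodic $V$ with $|V|\le\eps\le1/8$, let
\[
H=\Pi(h(D)+V)\Pi\quad\text{on the range of }\Pi .
\]
We have $h\ge1$ for $|\xi|>2$, and $2|\langle V\Pi u,(1-\Pi)u\rangle|\le2\eps^2\|\Pi u\|^2+\frac12\|(1-\Pi)u\|^2$. The min--max principle therefore gives
\begin{equation}\label{eq:uv}
n(H-E)\le n(h(D)+V-E)\le n(H-E-2\eps^2),\qquad|E|\le1/4 .
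\end{equation}

In the next two sections $d=2$, $s\in\{1,2\}$, and
\[
\theta=\eps^{2/3},\qquad\delta=\eps^{4/3}=\theta^2=\eps^2/\theta .
\]
We write $A\lessapprox B$ for $A\le C|\log\eps|^CB$. No constant depends on the period.

\section{A uniform bound at low contrast}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $d=2$ and $0<\eps\le1/4$. Every periodic $\rho$ with $\langle\rho\rangle=1$ and $|\rho-1|\le\eps$ satisfies
\[
|\cN(\rho)-1|\le C\eps^{4/3}|\log\eps|^C,
\]
where $C$ is an absolute constant.
\end{thm}

We may assume that $\eps$ is small. The low frequencies of $V$ are not a small perturbation at the energy scale $\delta$. We therefore include them in first-order operators, one for each direction, which can be solved exactly. The geometry of caps and tubes is the familiar one from Bochner--Riesz theory \cite{Cordoba}.

Fix an even smooth $0\le\psi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $v=\psi(D/\theta)V$, so that $|v|\le C\eps$. For a unit vector $p$ put
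\[
A_p=p\cdot D-1+v,\qquad R_p=(A_p^2+\delta^2)^{-1/4},\qquad\Phi_{p,t}(x)=\int_0^tv(x+rp)\,dr .
\]
Then $\|R_p\|\le1/\theta$, and
\begin{equation}\label{eq:flow}
(e^{itA_p}u)(x)=e^{-it}e^{i\Phi_{p,t}(x)}u(x+tp).
\end{equation}
We call $m$ \emph{adapted to $p$} if it is supported in $B(p,8\theta)$ and $|\partial^jm|\le C\theta^{-|j|}$ for $|j|\le10$. The convolution kernel of $m(D)$ is then bounded by $C\Psi$, where $\Psi(x)=\theta^2(1+\theta|x|)^{-10}$. Below, $m_p$ and $m_p'$ are adapted to $p$, and
\[
X_p=m_p(D)R_p,\qquad X'_p=m'_p(D)R_p .
\]

\begin{lem}\label{lem:tube}
Let $W$ be a bounded periodic function.
\begin{enumerate}
\item[(i)] If a periodic operator $T$ satisfies $|T(x,y)|\le\Psi(x-y)F(x,y)$, then
\[
\|TR_p\|_2^2\lessapprox\theta\Bigl\langle\int\Psi(\cdot-y)F(\cdot,y)^2dy\Bigr\rangle .
\]
In particular, $\|WX_p\|_2^2\lessapprox\theta|W|_2^2$.
\item[(ii)] $\|X_p^*WX'_{p'}\|_2^2\lessapprox(|p\wedge p'|+\theta)^{-1}|W|_2^2$.
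\end{enumerate}
\end{lem}

\begin{proof}
We have $R_p^2=\int\mathsf k(\delta t)e^{itA_p}dt$, where $\pi\mathsf k(t)$ is the Macdonald function of order zero at $|t|$. It is positive, has a logarithmic singularity at $0$, and decays exponentially. Hence
\[
\Gamma_p(z):=\int\mathsf k(\delta t)\Psi(z+tp)\,dt\lessapprox\theta(1+\theta|z\wedge p|)^{-3}(1+\delta|z\cdot p|)^{-3}.
\]
By \eqref{eq:flow} and $2F(x,y)F(x,y')\le F(x,y)^2+F(x,y')^2$,
\[
(TR_p^2T^*)(x,x)\le\iint\mathsf k(\delta t)|T(x,y)||T(x,y+tp)|\,dy\,dt\le\int(\Psi\Gamma_p)(x-y)F(x,y)^2dy .
\]
This proves (i).

Since $\Psi*\Psi\le C\Psi$, the kernel of $X_pX_p^*$ is bounded by $C\Gamma_p(x-y)$. The left side of (ii) equals $\tau(\overline WX_pX_p^*WX'_{p'}X'^*_{p'})$, so it is at most $C|W|_2^2\int\Gamma_p\Gamma_{p'}$. The two transverse factors show that this integral is $\lessapprox|p\wedge p'|^{-1}$. It is also at most $\sup\Gamma_p\int\Gamma_{p'}\lessapprox\theta/\delta=1/\theta$.
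\end{proof}

Let $\cP$ be a maximal $\theta$-separated subset of the unit circle. We call an operator \emph{negligible} if it equals $K_1+K_2$ with $\|K_1\|_1+\|K_2\|_2^2\lessapprox\delta$. This property is preserved by averages and by sums of $O(|\log\eps|)$ terms. For nearly parallel directions Lemma~\ref{lem:tube}(ii) is too weak, and we need the following estimate.

\begin{lem}[Forward scattering]\label{lem:forward}
Let $\theta\le\phi\le1/4$. Suppose that the periodic functions $W_{pp'}$, $p,p'\in\cP$, vanish unless $|p-p'|\le\phi$, and that
\[
|\hat W_{pp'}(q)|\le C\,\frac{|q|}{\phi}\,|\hat V(q)|\,\one_{|q-p+p'|\le12\theta}.
\]
Then the block operator $(X_p^*W_{pp'}X'_{p'})_{p,p'}$ is negligible.
\end{lem}

\begin{proof}
If $p$ ranges over an $r$-separated subset of the circle and $|y|\le|q|/2$, then
\begin{equation}\label{eq:count}
r\,\#\{p:|p\cdot q-y|\le\eta\}\le C\Bigl(r+\frac\eta{|q|}\Bigr),\qquad
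r\sum_p(1+t|p\cdot q|)^{-2}\le C\Bigl(r+\frac1{t|q|}\Bigr).
\end{equation}
Let $\omega$ range over a maximal $\phi$-separated subset of the circle. Assign each row $p$ to one $\omega$ with $|p-\omega|\le\phi$. The nonzero blocks in that row have $|p'-\omega|\le2\phi$.

\emph{Step 1: Almost invariance along $\omega$.} For $|p-\omega|\le2\phi$ and $0<t\le1/(\theta\phi)$, put
\[
\tilde X_p=e^{-it(\omega\cdot p-1)}e^{itA_\omega}X_p .
\]
We claim that $\tilde X_p-X_p=Y_{\omega p}+Z_{\omega p}$, where
\begin{equation}\label{eq:YZ}
\|Y_{\omega p}\|^2\le Ct\phi/\theta,\qquad\sum_{\omega,p}\|Z_{\omega p}\|_2^2\lessapprox\delta t .
\end{equation}
The function $m_t(\xi)=m_p(\xi)e^{it(\omega-p)\cdot(\xi-p)}$ is adapted to $p$, and $|m_t-m_p|\le Ct\theta\phi$. By \eqref{eq:flow},
\[
\tilde X_p=e^{i\Phi_{\omega,t}}m_t(D)e^{-i\Phi_{p,t}}R_pe^{itA_p}.
\]
Take $Y_{\omega p}=m_t(D)R_pe^{itA_p}-X_p$. Since $\|R_p(e^{itA_p}-1)\|\le\sqrt{2t}$, its norm is at most $C(\sqrt t+t\phi)$. This gives the first bound.

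The remainder is $Z_{\omega p}=TR_pe^{itA_p}$, where $|T(x,y)|\le C\Psi(x-y)|\Phi_{\omega,t}(x)-\Phi_{p,t}(y)|$. By Lemma~\ref{lem:tube}(i),
\[
\|Z_{\omega p}\|_2^2\lessapprox\theta\sum_{|q|\le2\theta}|\hat V(q)|^2
\Bigl(|f(\omega\cdot q)-f(p\cdot q)|^2+\frac{|q|^2}{\theta^2}|f(p\cdot q)|^2\Bigr),
\qquad f(y)=\int_0^te^{iry}dr .
\]
Here $|f(y)|+t^{-1}|f'(y)|\le Ct/(1+t|y|)$. Fix $q$, apply $\theta\sum_{\omega,p}$ to the two terms in parentheses, and use \eqref{eq:count}.

The second term gives at most $C(t^2\theta+t/\theta)$. If $t|q|\phi\le1$, the mean value theorem bounds the contribution of the first term by $C\phi^2|q|^2t^4(\theta+1/(t|q|))\le Ct^2\phi$. If $t|q|\phi>1$, we estimate $f(\omega\cdot q)$ and $f(p\cdot q)$ separately, with $r=\phi$ and $r=\theta$, and again obtain $Ct^2\phi$. All these bounds are at most $Ct/\theta$. Since $\sum|\hat V(q)|^2\le\eps^2$, the claim follows. It holds for $X'_p$ as well.

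\emph{Step 2: Counting resonant pairs.} For a frequency $q$ of $W_{pp'}$, put $z=q-p+p'$ and $a=\omega\cdot z$. Split $W_{pp'}=\sum_\eta W^\eta_{pp'}$ over $\eta=2^j\theta\phi$, $j\ge0$. The piece $j=0$ contains the frequencies with $|a|\le\eta$, and the other pieces contain those with $\eta/2<|a|\le\eta$. There are $O(|\log\eps|)$ pieces.

From $|p-q|=|p'-z|$ we get
\[
p\cdot q-|q|^2/2=p'\cdot z-|z|^2/2=a+O(\theta\phi).
\]
Moreover $|q|\le\min(13\phi,1)$, and $p$ and $q$ determine $p'$ up to $O(1)$ choices. By \eqref{eq:count}, a given $q$ occurs in at most $C\eta/(\theta|q|)$ of the functions $W^\eta_{pp'}$. Therefore
\begin{equation}\label{eq:res}
\theta\sum_{p,p'}|W^\eta_{pp'}|_2^2\le C\eps^2\eta/\phi .
\end{equation}
By Lemma~\ref{lem:tube}(i) and $\|X_p\|\le C/\theta$, the piece $\eta=\theta\phi$ has squared Hilbert--Schmidt norm $\lessapprox\theta^{-2}\eps^2\theta=\delta$.

\emph{Step 3: The nonresonant pieces.} For $\eta>\theta\phi$, take $t=1/\eta$ and define
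\[
\hat F_{pp'}(q)=\hat W^\eta_{pp'}(q)/(1-e^{-ita}).
\]
The denominator is bounded away from zero, so $F$ also satisfies \eqref{eq:res}. Multiplication operators commute with the phase in \eqref{eq:flow}, and hence
\[
\tilde X_p^*e_q\tilde X'_{p'}=e^{-ita}X_p^*e_qX'_{p'} .
\]
Regard $X,X',\tilde X,\tilde X'$ as block diagonal operators. On the rows assigned to $\omega$ we then have
\[
X^*W^\eta X'=X^*FX'-\tilde X^*F\tilde X'=(X-\tilde X)^*FX'+\tilde X^*F(X'-\tilde X').
\]
Conjugation by $e^{itA_\omega}$ only translates $F_{pp'}$. So Lemma~\ref{lem:tube}(i) and \eqref{eq:res} give
\[
\sum_\omega\bigl(\|FX'\|_2^2+\|\tilde X^*F\|_2^2\bigr)\lessapprox\eps^2\eta/\phi .
\]
Now insert \eqref{eq:YZ}. Different $\omega$ have disjoint rows, so the terms containing $Y$ have total squared Hilbert--Schmidt norm $\lessapprox(t\phi/\theta)\eps^2\eta/\phi=\delta$. By the Cauchy--Schwarz inequality, the terms containing $Z$ have total trace norm $\lessapprox(\delta t\,\eps^2\eta/\phi)^{1/2}\le\delta$.
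\end{proof}

The next lemma turns such estimates into a count of eigenvalues. It is a quantitative variant of the Lyapunov inertia theorem \cite{OS}. We will apply it in each fiber, so its traces and norms are the ordinary ones.

\begin{lem}\label{lem:inertia}
Let $H$ be Hermitian on a finite-dimensional space, with $\|H\|\le2$, and let $J$ be an isometry from that space into a Hilbert space. On the latter, let $0<R\le\delta^{-1/2}$ commute with $S=S^*=S^{-1}$. Suppose that $R^{-1}J$ is defined and that
\[
RJH=(S+K_1+K_2)R^{-1}J .
\]
Put $Q_\pm=\frac12J^*(1\pm S)J$ and $\varkappa=\|K_1\|_1+\|K_2\|_2^2$. Then $|\tr\one_{H<0}-\tr Q_-|\le C\varkappa|\log\delta|$.
\end{lem}

\begin{proof}
Write $K=K_1+K_2$, $w=R^{-1}Ju$ and $w_\pm=\frac12(1\pm S)w$. Then
\begin{equation}\label{eq:lyap}
\langle Hu,Q_\pm u\rangle=\pm\|w_\pm\|^2+\langle Kw,w_\pm\rangle .
\end{equation}
Together, $K_1$ and $K_2$ have at most $16\varkappa$ singular values above $1/4$. Hence $\|Kw\|\le\|w\|/2$ for all $u$ in a subspace $\mathcal G$ of codimension at most $16\varkappa$. Subtracting the two identities \eqref{eq:lyap} gives
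\begin{equation}\label{eq:coercive}
\delta\|u\|^2\le\|w\|^2\le2\|Hu\|\|u\|,\qquad u\in\mathcal G .
\end{equation}
So $H$ has at most $16\varkappa$ eigenvalues in $[-\delta/4,\delta/4]$.

Let $P$ be the spectral projection of $H$ for $(\eta,2\eta]$. Choose an orthonormal basis $(u_j)$ of its range with at most $16\varkappa$ vectors outside $\mathcal G$. By \eqref{eq:lyap},
\[
\re\langle Hu,Q_-u\rangle\le\tfrac14\|K_2w\|^2+|\langle K_1w,w_-\rangle| .
\]
By \eqref{eq:coercive}, the map $u\mapsto w$ has norm at most $2\sqrt\eta$ on $\mathcal G\cap\operatorname{Ran}P$. It follows that
\[
\eta\tr(PQ_-)\le\sum_j\re\langle Hu_j,Q_-u_j\rangle\le32\eta\varkappa+\eta\|K_2\|_2^2+4\eta\|K_1\|_1 .
\]
Summing over dyadic $\eta\ge\delta/4$ gives $\tr(\one_{H\ge0}Q_-)\le C\varkappa|\log\delta|$. By symmetry, the same bound holds for $\tr(\one_{H<0}Q_+)$. Since $Q_++Q_-=1$, the second of these traces minus the first equals $\tr\one_{H<0}-\tr Q_-$.
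\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that every real periodic $V$ with $|V|\le\eps$ satisfies
\begin{equation}\label{eq:goal}
|n(H)-\pi|\lessapprox\delta+|\langle V\rangle| .
\end{equation}
The theorem then follows from \eqref{eq:uv}: apply \eqref{eq:goal}, with $2\eps$ in place of $\eps$, to $V=(1-\rho)/s$ and to $V-2\eps^2$.

\emph{Step 1: The model operator.} Choose a smooth real partition
\[
\chi_+^2+\chi_-^2+\sum_{p\in\cP}\chi_p^2=1 .
\]
Here $\chi_p$ is supported in $B(p,4\theta)$ with $|\partial^j\chi_p|\le C_j\theta^{-|j|}$, and $\chi_\pm$ is supported in $\{\pm(|\xi|-1)\ge\theta\}$. Let $\tilde\chi_p$ be real, adapted to $p$, and equal to $1$ on $B(p,6\theta)$. We use the same letters for the Fourier multipliers.

Let $A_\pm=h(D)$ on the functions with frequencies in $\{|\xi|\le2,\ \pm(|\xi|-1)\ge\theta\}$. With $i$ ranging over $\cP\cup\{+,-\}$, put
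\[
Ju=(\chi_iu)_i,\qquad A=\bigoplus_iA_i,\qquad R=(A^2+\delta^2)^{-1/4},\qquad S=1-2\cdot\one_{A<0}.
\]
Then $J$ is an isometry and $\|A-SR^{-2}\|\le\delta$. For $u$ in the range of $\Pi$,
\[
\chi_pHu=A_p\chi_pu+(h(D)-p\cdot D+1)\chi_pu+[\chi_p,v]u+\chi_p(V-v)u .
\]
Also $\chi_\pm Hu=A_\pm\chi_\pm u+\Pi\chi_\pm Vu$. Using $u=\sum_i\chi_i^2u$, we obtain $JH=(SR^{-2}+\cE^0+\cE)J$, where
\[
\cE_{pi}=\bigl([\chi_p,v]+\chi_p(V-v)\bigr)\chi_i,\qquad\cE_{\pm i}=\Pi\chi_\pm V\chi_i .
\]
The operator $\cE^0$ is block diagonal, and we include a factor $\tilde\chi_p$ on the right of its block $p$. Since $|h(\xi)-p\cdot\xi+1|\le C\theta^2$ on $B(p,8\theta)$, we have $\|\cE^0\|\le C\delta$. We claim that $R(\cE^0+\cE)R$ is negligible.

\emph{Step 2: The diagonal term and the blocks with an index $\pm$.} By Lemma~\ref{lem:tube}(i) and direct integration,
\[
\sum_p\|\tilde\chi_pR_p\|_2^2+\|R_\pm\|_2^2\lessapprox1,\qquad\|R_\pm\|^2\le C/\theta .
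\]
Thus $\|R\cE^0R\|_2^2\lessapprox\delta$. Every block of $\cE$ has norm $O(\eps)$, and $\cE_{pi}=\tilde\chi_p\cE_{pi}$, $\cE_{ip}=\cE_{ip}\tilde\chi_p$. So the blocks of $R\cE R$ with an index $\pm$ have total squared Hilbert--Schmidt norm $\lessapprox\eps^2/\theta=\delta$.

\emph{Step 3: The blocks $R_p\chi_p(V-v)\chi_{p'}R_{p'}$.} Only frequencies with $|q|\ge\theta$ and $|q-p+p'|\le8\theta$ contribute. Group the pairs with $|p-p'|\le1/4$ according to the dyadic size $\phi$ of $|p-p'|+\theta$. In each group $|q|\ge c\phi$, so Lemma~\ref{lem:forward} applies.

If $|p-p'|>1/4$, then
\[
|p\wedge p'|+\theta\ge\tfrac18|p+p'|+\theta\ge c(|2p-q|+\theta).
\]
By Lemma~\ref{lem:tube}(ii), these blocks have total squared Hilbert--Schmidt norm
\[
\lessapprox\sum_q|\hat V(q)|^2\sum_{p\in\cP}(|2p-q|+\theta)^{-1}\lessapprox\eps^2/\theta .
\]

\emph{Step 4: The blocks $R_p[\chi_p,v]\chi_{p'}R_{p'}$.} These vanish unless $|p-p'|\le10\theta$. Write $\chi_p(\xi)=\int c_p(y)e^{iy\cdot\xi}dy$, where $|c_p(y)|\le C\theta^2(1+\theta|y|)^{-14}$. Then
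\[
[\chi_p,v]\chi_{p'}=\int c_p(y)\,\tilde\chi_p\,\bigl(v(\cdot+y)-v\bigr)\,e^{iy\cdot D}\chi_{p'}\,dy .
\]
The function $(1+\theta|y|)^{-1}(v(\cdot+y)-v)$ satisfies the hypothesis of Lemma~\ref{lem:forward} with $\phi=10\theta$. The multiplier $(1+\theta|y|)^{-10}e^{iy\cdot\xi}\chi_{p'}$ is adapted to $p'$. Our operator is therefore an integral of uniformly negligible operators against $\theta^2(1+\theta|y|)^{-3}dy$. This proves the claim.

\emph{Step 5: The trace of $Q_-$.} Integrating Lemma~\ref{lem:inertia} over the fibers gives $|n(H)-\tau(Q_-)|\lessapprox\delta$.

Let $\mu_p$ be the spectral measure of $p\cdot D+v$, acting on periodic functions, at the vector $1$. It has mean $\langle V\rangle$ and second moment $|v|_2^2\le\eps^2$. The spectral measure of $A_p$ at $e_\xi$ is its translate by $p\cdot\xi-1$. Hence
\[
\tau(Q_-)=\int\chi_-^2\,d\xi+\sum_p\int g_p\,d\mu_p,\qquad g_p(y)=\int_{p\cdot\xi<1-y}\chi_p^2\,d\xi .
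\]
We have $|g_p'|\le C\theta$, $|g_p''|\le C$ and $g_p(0)=\int_{|\xi|<1}\chi_p^2+O(\theta^3)$. As $\#\cP\le C/\theta$, Taylor's formula gives
\[
\tau(Q_-)=\pi+O\bigl(\theta^2+|\langle V\rangle|+\eps^2/\theta\bigr).
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Oscillating densities that attain the exponent}\label{sec:lower}

The minimization problem requires a density with more states than the constant one, and the maximization problem requires one with fewer. We obtain both from a resonance between three waves, produced by two gratings in each direction.

\begin{thm}\label{thm:lower}
Let $d=2$, $0<\eps<1$ and $\varsigma\in\{1,-1\}$. There is a periodic $\rho$ with $\langle\rho\rangle=1$, $|\rho-1|\le\eps$ and
\[
\varsigma\,(\cN(\rho)-1)\ge c\,\eps^{4/3},
\]
where $c>0$ is an absolute constant.
\end{thm}

\begin{proof}
It suffices to treat small $\eps$ and to obtain $|\rho-1|\le4\eps$. We use two small constants $\kappa,b$ and a large constant $L$, to be chosen in this order. Put
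\[
\zeta=b(\varsigma+i),\quad z=\theta^2\zeta,\quad\eta=b\theta^2,\quad a=\kappa\eta,\quad
M=\Bigl\lfloor\frac1{L\theta}\Bigr\rfloor,\quad\Theta=\frac{a^2M}\theta\sim\frac{\kappa^2b^2}L\,\eps^{4/3}.
\]
In this proof $C$, $c$ and $O(\cdot)$ are absolute, while $\lessapprox$ and $o(\cdot)$ may depend on $\kappa,b,L$.

\emph{Step 1: The potential.} For $1\le j\le M$, let $\omega_j$ be the unit vector at angle $\pi j/M$. Choose rational vectors
\[
q_j^\pm=2(1-\theta^2)\omega_j\pm2\theta\omega_j^\perp+O(\theta^3),\qquad\text{so that}\quad|q_j^\pm|=2-\theta^2+O(\theta^3).
\]
To keep the sum of the gratings bounded, we use a Riesz product with imaginary coefficients, a device of Salem and Zygmund \cite{SZ}. With independent uniform phases $\varphi_q$, let
\[
\tilde V=a\sqrt M\,\im\prod_{q\in\{q_j^\pm\}}\Bigl(1+\frac{2i}{\sqrt M}\cos(q\cdot x+\varphi_q)\Bigr),\qquad V=\tilde V-\langle\tilde V\rangle .
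\]
Then $V$ is periodic, and $|V|\le2e^4a\sqrt M\le\eps$ if $L$ is large.

Write $V=V_1+V_2$, where $V_1=2a\sum_q\cos(q\cdot x+\varphi_q)$. Let $\mu$ be the measure with mass $1/M$ at each of the points $q_j^\pm$ and $-q_j^\pm$. Expanding the product and using independence, we get
\begin{equation}\label{eq:riesz}
\mathbb E|\hat V_2(q)|^2\le a^2M\sum_{m\ge3}\frac{\mu^{*m}(\{q\})}{m!}.
\end{equation}

\emph{Step 2: The nonlinear terms.} Let $G=(h-z)^{-1}\one_{|\xi|\le2}$, and for an operator $B$ put $K[B]=G(D)^{1/2}BG(D)^{1/2}$. For a function $W$,
\[
\|K[W]\|_2^2=\sum_qI(q)|\hat W(q)|^2,\qquad I(q)=\int|G(\xi)G(\xi-q)|\,d\xi .
\]
We have $|G|\le C/(|h|+\eta)$. For $0<r\le r'\le4$ we also have the elementary bound
\begin{equation}\label{eq:annuli}
\bigl|\{\xi:|h(\xi)|\le r,\ |h(\xi-q)|\le r'\}\bigr|\le\frac{Crr'}{(|q|+r')\,(||q|-2|+r')^{1/2}} .
\end{equation}
Indeed, for small $r'\le|q|$, the cosine of the angle between $\xi$ and $q$ is within $Cr'/|q|$ of $|q|/2$ on this set. In the other cases the area of the first annulus is a sufficient bound.

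Summing over dyadic $r'\ge r\ge\eta$ gives $I(q)\lessapprox(|q|+\eta)^{-1}(||q|-2|+\eta)^{-1/2}$, and $I(q)=0$ for $|q|>4$. So the suprema of $I$ over the squares of a grid of side $\theta$ have sum $\lessapprox\theta^{-2}$.

The uniform probability measure $\mu_0$ on $\{|q|=2\}$ satisfies $|\hat\mu_0(x)|\le C|x|^{-1/2}$. Hence $\mu_0^{*3}$ gives mass at most $Cr^2\int_{|x|\le1/r}|\hat\mu_0|^3\le Cr^{3/2}$ to any disk of radius $r$. The measure $\mu/4$ is obtained from $\mu_0$ by moving points a distance $O(L\theta)$. Thus, for $m\ge3$, $\mu^{*m}$ gives each square mass at most $C4^m(L\theta)^{3/2}$. By \eqref{eq:riesz},
\[
\mathbb E\|K[V_2]\|_2^2\lessapprox a^2M\theta^{-1/2}=\theta^{1/2}\Theta .
\]
We fix phases for which $\|K[V_2]\|_2^2=o(\Theta)$.

\emph{Step 3: Separating the directions.} The rectangles
\[
\cR_j=\{(1+\theta^2x)\omega_j+\theta y\,\omega_j^\perp:\ |x|\le L^2,\ |y|\le L\}
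\]
and their negatives are pairwise disjoint. Let $B$ consist of those matrix entries of $V_1$ which join $\xi\in\cR_j$ and $\xi-q_j^\pm\in-\cR_j$, for some $j$. Put $K=K[B]$ and $K'=K[V-B]$.

Each frequency is joined to at most two others, so $\|K\|\le2a/\eta=2\kappa\le1/2$. A walk without backtracking alternates between $q_j^+$ and $q_j^-$, and it moves by the same vector $\pm(q_j^+-q_j^-)$ every two steps. So the graph of $B$ is a union of paths.

For $q=q_j^\pm$, the dyadic region $(r,r')$ contributes at most $C(\theta^2+r')^{-1/2}$ to $I(q)$, by \eqref{eq:annuli}. In that region the parallelogram law gives $|2\xi-q|^2\le C(r'+\theta^2)$. Hence both $\xi$ and $q-\xi$ lie in $\cR_j$ if $r'\le cL^2\theta^2$. Summing over $r$, $r'$ and $j$, we find
\begin{equation}\label{eq:norms}
\|K\|_2^2\le C\Theta\log^2\frac1b,\qquad
\|K'\|_2^2\le\frac{C\Theta}L\log\frac Lb+o(\Theta),\qquad
\|K\|_6^6\le\frac{CMa^6}{\eta^4\theta}=C\kappa^4\Theta .
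\end{equation}
For the last bound we used that $K$ is a sum of four weighted partial permutation matrices, whose singular values are the moduli of their entries.

\emph{Step 4: A smoothed count.} Let $H_0=\Pi h(D)$ and $H_1=H_0+B$, and let $\mathsf P(E)=\eta/(\pi|E-z|^2)$ be the Poisson kernel. For Hermitian operators $H',H''$ on the range of $\Pi$, put
\[
\Xi(H',H'')=\im\tau\bigl(\log(H'-z)-\log(H''-z)\bigr)=-\pi\int\mathsf P(E)\bigl(n(H'-E)-n(H''-E)\bigr)dE .
\]
In a fiber, let $\varrho_m$ be the eigenvalues of $(1+K)^{-1}K'$. The product
\[
\prod_m(1+t\varrho_m)=\frac{\det(H_1+t(H-H_1)-z)}{\det(H_1-z)}
\]
does not vanish for $0\le t\le1$. By continuity in $t$, the fiber contributes $\sum_m\operatorname{Arg}(1+\varrho_m)$ to $\Xi(H,H_1)$, with principal arguments.

We have $|\operatorname{Arg}(1+\varrho)-\im\varrho|\le C|\varrho|^2$ for all $\varrho\ne-1$. By Schur's inequality, $\sum|\varrho_m|^2$ is at most the squared Hilbert--Schmidt norm of the matrix. Since $\tau(K')=0$, it follows that
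\begin{equation}\label{eq:rest}
|\Xi(H,H_1)|\le C\bigl(\|K\|_2\|K'\|_2+\|K'\|_2^2\bigr).
\end{equation}
Odd powers of $K$ have trace zero, and so
\begin{equation}\label{eq:main}
\Xi(H_1,H_0)=\im\tau\log(1+K)=-\im\bigl(\tfrac12\tau K^2+\tfrac14\tau K^4\bigr)+O(\kappa^4\Theta).
\end{equation}

\emph{Step 5: The two traces.} On $\cR_j$ we use the coordinates $w=x+y^2/2$ and $y$, so that $d\xi=\theta^3dw\,dy$. As $\theta\to0$, uniformly on $\cR_j$ and in $j$,
\[
\theta^2G(\xi)\to g=\frac1{w-\zeta},\qquad\theta^2G(\xi-q_j^\pm)\to g_\pm=\frac1{y^2\mp2y-w-\zeta}.
\]
The phases $\varphi_q$ cancel along every closed walk in a path. An edge carries two closed walks of length two and two of length four. A pair of adjacent edges carries four more of length four, and its middle vertex lies in $\cR_j$ or in $-\cR_j$. Letting $\theta\to0$ and then $L\to\infty$, we obtain
\[
\frac{\tau K^2}\Theta\to2\sum_\pm\iint gg_\pm,\qquad
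\frac{\tau K^4}\Theta\to\kappa^2b^2\Bigl(2\sum_\pm\iint g^2g_\pm^2+8\iint g^2g_+g_-\Bigr).
\]
The integrals are over $\R^2$ and converge absolutely.

Put $P_\pm=y^2\mp2y-2\zeta$. The only pole in $\im w>0$ is $w=\zeta$, and thus
\[
\int gg_\pm\,dw=\frac{2\pi i}{P_\pm},\qquad\int g^2g_\pm^2\,dw=\frac{4\pi i}{P_\pm^3},\qquad
\int g^2g_+g_-\,dw=\pi i\,\partial_\zeta\frac1{P_+P_-}.
\]
Taking residues at $y=\sqrt{1+2\zeta}\pm1$ gives
\[
\int\frac{dy}{P_\pm}=\frac{\pi i}{\sqrt{1+2\zeta}},\qquad\int\frac{dy}{P_+P_-}=\frac\pi{4i\zeta\sqrt{1+2\zeta}} .
\]
From these identities and their derivatives in $\zeta$ we find
\[
\im\iint gg_\pm=O(b),\qquad\iint g^2g_\pm^2=O(1),\qquad\iint g^2g_+g_-=-\frac{\pi^2}{4\zeta^2}+O(1).
\]
Since $\im\zeta^{-2}=-\varsigma/(2b^2)$, the estimates \eqref{eq:norms}--\eqref{eq:main} yield
\[
\limsup_{L\to\infty}\ \limsup_{\eps\to0}\ \Bigl|\frac{\Xi(H,H_0)}\Theta+\varsigma\frac{\pi^2\kappa^2}4\Bigr|\le C(\kappa^4+b).
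\]

\emph{Step 6: The density.} Choose $\kappa$, then $b$, then $L$, so that for all small $\eps$
\[
\varsigma\int\mathsf P(E)\bigl(n(H-E)-n(H_0-E)\bigr)dE\ge\kappa^2\Theta/2 .
\]
The difference of the counts is $O(\eps)$ for all $E$, because $n(H_0-E)$ is Lipschitz in $E$. So the range $|E|>1/8$ contributes $O(\eps\eta)=o(\Theta)$. Hence there is an $E$ with $|E|\le1/8$ and
\[
\varsigma\bigl(n(H-E)-n(H_0-E)\bigr)\ge c\,\eps^{4/3}.
\]
By \eqref{eq:uv}, the same holds for $h(D)+V$ in place of $H$, with a smaller $c$, after we lower $E$ by $2\eps^2$ if $\varsigma=-1$.

Put $t^s=1+sE$ and $\rho=1-st^{-s}V(\cdot/t)$. Then $\langle\rho\rangle=1$ and $|\rho-1|\le4\eps$. By \eqref{eq:scale}, $n(h(D)+V-E)=\pi t^2\cN(\rho)$, while $n(H_0-E)=\pi t^2$. This proves the theorem.
\end{proof}

\section{Minimization problem \eqref{eq:minp} and maximization problem \eqref{eq:maxp}}\label{sec:opt}

We can now state the main result. Put $\eps_0=\min(1-\alpha,\beta-1)$ and $\eps_1=\max(1-\alpha,\beta-1)$.

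\begin{thm}\label{thm:main}
Consider the weighted Steklov problem on a smooth bounded domain in $\R^3$, or the composite membrane problem on a smooth bounded domain in $\R^2$. There are absolute constants $c,C>0$ such that, for either sign,
\[
c\,\eps_0^{4/3}\ \le\ \pm\Bigl(\lim_{k\to\infty}\frac{\lambda_k^\pm}{\lambda_k(1)}-1\Bigr)\ \le\ C\eps_1^{4/3}|\log\eps_1|^C .
\]
The lower bound holds for all $0<\alpha<1<\beta$, and the upper bound holds for $\eps_1\le1/4$.
\end{thm}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give these bounds for $\cN^*-1$ and $1-\cN_*$. Theorem~\ref{thm:limit} transfers them to $\Lambda_\pm$.
\end{proof}

The gain comes from oscillations on the scale of the wavelength, which is of order $k^{-1/2}$. Let $\mathrm{TV}(\rho)\in[0,\infty]$ be the total variation of $\rho$ on $\Sigma$. For a bang--bang density it is $\beta-\alpha$ times the length of the interface.

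\begin{cor}\label{cor:tv}
In the setting of Theorem~\ref{thm:main}, any maximizers $\rho_k$ of \eqref{eq:maxp} satisfy
\[
\liminf_{k\to\infty}k^{-1/2}\,\mathrm{TV}(\rho_k)>0 .
\]
The same holds for minimizers of \eqref{eq:minp}, provided in the Steklov case that $\eps_0\eps_1<c\,\eps_0^{4/3}$, with $c$ as in Theorem~\ref{thm:lower}.
\end{cor}

\begin{proof}
Suppose that $\mathrm{TV}(\rho_k)=o(\sqrt k)$ along a subsequence. Fix a $\sigma$-packing, take any $t_k$ comparable to $\sqrt k$, and let $w_k=\tilde\rho_k(\cdot/t_k)$, with $\tilde\rho_k$ as in \eqref{eq:paste}. Then $\langle|w_k(\cdot+y)-w_k|\rangle\to0$ for every $y$. For real $f\in C_c^\infty(\R^2)$ and $m\ge1$, writing the trace in terms of kernels and using dominated convergence gives
\[
\tau\bigl((f(D)(1+w_k)f(D))^m\bigr)-\langle(1+w_k)^m\rangle\int f^{2m}\to0 .
\]
By polynomial approximation, the power $x^m$ may be replaced by any continuous function vanishing near $0$.

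Now $\pi\cN(w_k)$ counts the spectrum above $1$ of $f_0(D)(1+w_k)f_0(D)$, where $f_0=(1+|\xi|^s)^{-1/2}$. The mean area of $\{\xi:f_0(\xi)^2(1+w_k)>x\}$ is Lipschitz near $x=1$, uniformly in $k$. Approximating $f_0$ uniformly by such $f$, we get $\cN(w_k)-\langle w_k^{2/s}\rangle\to0$. We insert this in \eqref{eq:paste} and let $\sigma\to0$, which gives
\[
\Bigl(\frac{\lambda_k(1)}{\lambda_k(\rho_k)}\Bigr)^{2/s}-\frac1{|\Sigma|}\int_\Sigma\rho_k^{2/s}\to0 .
\]
The mean of $\rho_k^{2/s}$ equals $1$ if $s=2$. It lies in $[1,1+\eps_0\eps_1]$ if $s=1$, since $(\rho_k-\alpha)(\beta-\rho_k)\ge0$. But the first term tends to $\cN_*<1$ for maximizers, and to $\cN^*\ge1+c\,\eps_0^{4/3}$ for minimizers. This is a contradiction.
\end{proof}

\begin{rem}[The planar Steklov problem]
For $d=1$, which includes the disk studied numerically in \cite{KM}, the law is linear, as it is for strings. Indeed, $V=\eps\cos2x$ couples the frequencies $\pm1$ with strength $\eps/2$. For small $\eps$, first-order perturbation theory gives a spectral gap containing $[-\eps/3,\eps/3]$. In this gap $n(h(D)+V-E)=2$, while $n(h(D)-E)=2+2E+O(E^2)$. Theorem~\ref{thm:limit} and monotonicity then show that $\pm(\Lambda_\pm-1)$ is comparable to $\eps$ when $\eps_0=\eps_1=\eps$ is small.
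\end{rem}

\begin{rem}[Schr\"odinger operators]
Let $V$ be periodic on $\R^2$ with $|V|\le1$, and let $E$ be large. Apply Theorem~\ref{thm:upper} with $s=2$ to a dilate of $(E-V)/(E-\langle V\rangle)$. It shows that the integrated density of states of $-\Delta+V$ equals
\[
\frac{E-\langle V\rangle}{4\pi}+O\bigl(E^{-1/3}\log^CE\bigr),
\]
uniformly in $V$ and in its period. By Theorem~\ref{thm:lower}, the exponent $-1/3$ in this uniform estimate cannot be lowered.
\end{rem}

\section{Conclusion}\label{sec:conc}

At high index, the extremal eigenvalues of a smooth domain are governed by a periodic design problem. When the mass is spread over a two-dimensional set, the best relative gain at contrast $\eps$ is $\eps^{4/3+o(1)}$, both for minimization and for maximization. This is smaller than in Krein's problem and larger than any density independent of $k$ can achieve.

We have determined the exponent but not the exact order, since we do not know whether the logarithm in Theorem~\ref{thm:upper} can be removed. We also give no rate of convergence in $k$, and we do not identify the optimal microstructures. Boundaries that are only Lipschitz, and the low-contrast law for $d\ge3$, are not treated here.

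\section*{Appendix A: Proof of Lemma~\ref{lem:cut}}

The Dirichlet-to-Neumann map of a smooth domain is a classical self-adjoint pseudodifferential operator with principal symbol $|\xi|$ \cite[Chapter 7]{Taylor}. Hence the following standard facts hold in both of our problems, with a constant $C'$ that depends on the packing.
\begin{enumerate}
\item[(a)] For $u\in C_c^\infty(Q)$, the form of $\cL$ at $u\circ f_j^{-1}$ differs from $\langle|D|^su,u\rangle$ by at most $C\sigma\langle|D|^su,u\rangle+C'\|u\|^2$. This is G\aa rding's inequality.
\item[(b)] If $u$ and $u'$ are supported in different cells, then $|\langle\cL u,u'\rangle|\le C'\|u\|\|u'\|$.
\item[(c)] For a fixed smooth partition $\sum_j\phi_j^2=1$, the operator $\cL-\sum_j\phi_j\cL\phi_j=\frac12\sum_j[\phi_j,[\phi_j,\cL]]$ has norm at most $C'$.
\end{enumerate}
They also hold for the Bloch fibers of $|D|^s$ on a torus, uniformly in the fiber. For large $t$ we have $C'\le\sigma\alpha t^s$. All these errors, and the Jacobians of the $f_j$, are then absorbed by replacing $t$ with $(1\pm C\sigma)t$.

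For the lower bound, take in each cell a maximal subspace of $C_c^\infty(Q)$ on which the form of $|D|^s-(1-C\sigma)^st^s\rho\circ f_j$ is negative. By (a) and (b), the form of $\cL-t^s\rho$ is negative on the direct sum of these subspaces.

For the upper bound, choose $\phi_j$ supported in $f_j(Q)$ for $j\ge1$, and $\phi_0$ with support of measure at most $2\sigma|\Sigma|$. The map $u\mapsto(\phi_ju)_j$ is injective. By (c) and (a), the count on $\Sigma$ is at most the sum of the counts in the cubes at $(1+C\sigma)t$, plus the number of negative directions of $\cL-2\beta t^s$ among functions supported in $\operatorname{supp}\phi_0$.

Choose a smooth positive weight $w$ with $w\ge2\beta$ on $\operatorname{supp}\phi_0$ and $\int_\Sigma w^{d/s}\le C\sigma|\Sigma|$. Weyl's law for this fixed weight bounds the last number by $C\sigma|\Sigma|t^d$ for large $t$. Finally, $m|Q|=(1+O(\sigma))|\Sigma|$ and all the normalized counts are $O(t^d)$. This gives the stated inequalities. \qed

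\end{document}
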